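\documentclass[letterpaper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[comma,authoryear]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[titletoc,title]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Reallocating Indivisible Resources in Small Groups:\\ $k$-efficiency versus Pareto-efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An allocation of indivisible objects is $k$-efficient if no group of at most $k$ agents can gain by trading among themselves. When preferences are single-peaked or single-dipped on a line, $2$-efficiency is known to imply Pareto-efficiency.

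Which preferences make groups of size $k$ sufficient? We answer this question for every $k$, assuming that preferences are strict and that the implication must hold in every submarket. For $k\geq 3$, it holds in every submarket if and only if it holds in those with at most $k(k-1)$ objects. The bound $k(k-1)$ is best possible for every such $k$. On domains where each agent can rank any object first, the same test decides whether the implication holds in the full market at every profile, and it takes polynomial time for fixed $k$.

We also show that on the single-peaked domain and on the single-dipped domain of a tree, the smallest sufficient group size is the number of leaves.
\end{abstract}

\section{Introduction}

In the \textit{object reallocation problem} of \citet{shapley}, each agent owns one indivisible object, called a house, and ranks all houses strictly. Houses can be exchanged, but money cannot be used. An allocation is Pareto-efficient exactly when it admits no improving trading cycle.

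Such a cycle may involve every agent, whereas agents who trade on their own can usually coordinate only in small groups. If groups have at most $k$ members, trade stops at a \textit{$k$-efficient} allocation, one that admits no improving cycle of length at most $k$. Trade in small groups is therefore sure to exhaust the gains from exchange only if every $k$-efficient allocation is Pareto-efficient.

The case $k=2$ is known as \textit{pair-efficiency}. \citet[Theorem 1]{mandal} proves that pair-efficiency and Pareto-efficiency coincide at every profile that is single-peaked, or single-dipped, on a line. He also shows that the conclusion can fail when the two kinds of agents are mixed, and remarks that it does not extend from lines to trees.

\subsection{Our paper}

We replace pairs by groups of any size $k$, and the two sufficient conditions by one that is necessary and sufficient. Let
\[
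c(k):=\max\{4,\;k(k-1)\},
\]
so that $c(2)=4$ and $c(k)=k(k-1)$ for $k\geq 3$. A \textit{submarket} consists of some of the agents and equally many houses.

Our main result (Theorem \ref{thm:main}) applies to every profile of strict preferences. It says that $k$-efficiency and Pareto-efficiency coincide in every submarket if and only if they coincide in every submarket with at most $c(k)$ houses. Equivalently, the profile must avoid certain explicit patterns, which we call \textit{rings}, on at most $c(k)$ houses. On a \textit{minimally rich} domain, where each agent can rank any house first, avoiding these rings at all profiles is also necessary and sufficient for the two notions to coincide in the full market at all profiles.

The bound does not depend on the size of the market, although the shortest improving cycle of an allocation can be arbitrarily long. The proof shows that the agents in a very long cycle without shortcuts can always be rematched, with fewer houses, so that they form a shorter cycle without shortcuts that still has more than $k$ members. The substance of the argument lies in $k\geq 3$. For $k=2$, only its first step is needed.

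We further show that $c(k)$ cannot be lowered for any $k$ (Theorem \ref{thm:tight}). Finally, we find the exact group size needed in the two settings where Mandal's theorem stops (Proposition \ref{prop:exact}). On a tree, it is the number of leaves. On a line with $n$ agents, of whom $s<n$ are single-peaked and the rest single-dipped, it is $\min\{s+2,n\}$.

\subsection{Related literature}

The closest work is \citet{mandal}. The single-peaked half of his theorem appears earlier in the study of swap dynamics; see \citet{damamme} and \citet[Theorem 1]{beynier}. The latter paper also uses $k$-efficiency, under the name of stability with respect to deals of size at most $k$. Both \citet{beynier} and \citet{mandal} prove that the single-peaked domain cannot be enlarged without losing the equivalence for pairs, and Mandal proves the same for the single-dipped domain. These results concern $k=2$ and supersets of two particular domains. \citet{brandt} study the complexity of deciding whether swaps from a given allocation lead to a Pareto-efficient one.

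A second line of work restricts the allocation rule. On the unrestricted domain, a pair-efficient rule is Pareto-efficient if it is strategy-proof and individually rational \citep{ekici}, or if it is Maskin monotonic and there are as many houses as agents \citep{demeulemeester}. \citet{goel} identify the domains on which Ekici's characterization of the top trading cycles rule survives. Their condition is stated in terms of first and second choices within subsets of houses. Rings are built from the same data, but the condition and the question are different, and we impose nothing on the rule.

For divisible goods, the comparison between trade in small groups and Pareto-efficiency goes back to \citet{feldman} and \citet{goldman}, among others. The $t$-wise optimality of Goldman and Starr is the counterpart of $k$-efficiency. The form of our answer, a finite list of forbidden patterns, follows the characterization of single-peaked profiles by \citet{ballester}. We know of no earlier bound on the size of the patterns that separate $k$-efficiency from Pareto-efficiency for $k\geq3$.

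\subsection{Organization of the paper}

Section \ref{sec:prelim} sets up the model. Section \ref{sec:results} states the results, and Section \ref{sec:conclusion} discusses their scope. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Model}

There is a set $A$ of $n\geq 3$ \textit{agents} and a set $H$ of $n$ \textit{houses}. A \textbf{\textit{preference}} is a strict linear order on $H$. Its best house is its \textit{peak} and its worst house is its \textit{dip}. Agent $a$ has a nonempty set $\mathcal P_a$ of admissible preferences. The \textit{domain} is $\mathcal P_A=\prod_{a\in A}\mathcal P_a$, and an element $P_A$ of it is a \textbf{\textit{profile}}. Initial endowments play no part in the efficiency notions below, so we do not name them.

A \textbf{\textit{submarket}} is a pair $(B,S)$ with $B\subseteq A$, $S\subseteq H$ and $|B|=|S|$. This common number is its \textit{size}. An \textbf{\textit{allocation}} of $(B,S)$ is a bijection $\mu:B\to S$. The submarket $(A,H)$ is the \textit{full market}.

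\subsection{Restrictions on domains: Richness and trees}

A domain is \textbf{\textit{minimally rich}} if, for every agent $a$ and house $h$, some preference in $\mathcal P_a$ has peak $h$.

Let $T$ be a tree with node set $H$. A preference is \textbf{\textit{single-peaked on $T$}} if it ranks $h$ above $h'\neq h$ whenever $h$ lies on the path from its peak to $h'$ \citep{demange}. It is \textbf{\textit{single-dipped on $T$}} if it ranks $h$ below $h'\neq h$ whenever $h$ lies on the path from its dip to $h'$ \citep{tamura}. We write $\mathbb{SP}(T)$ and $\mathbb{SD}(T)$ for the sets of these preferences. When $T$ is a path, they are the usual single-peaked and single-dipped preferences on a line.

\subsection{Efficiency axioms}

Fix a profile and an allocation $\mu$ of a submarket $(B,S)$. Agent $a$ \textit{envies} agent $b$ if she prefers $\mu(b)$ to $\mu(a)$. An \textit{improving cycle} of length $m\geq 2$ is a cyclic sequence of $m$ distinct agents in $B$, each of whom envies the next.

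The allocation $\mu$ is \textbf{\textit{Pareto-efficient}} if no allocation of $(B,S)$ makes some agent better off and none worse off. Since every reallocation splits into cycles, this holds exactly when $\mu$ has no improving cycle \citep[see, e.g.,][]{abraham}. For $k\geq 2$, the allocation is \textbf{\textit{$k$-efficient}} if it has no improving cycle of length at most $k$. Pareto-efficiency implies $k$-efficiency, and $2$-efficiency is pair-efficiency.

\section{Results}\label{sec:results}

\subsection{Equivalence results}

A \textbf{\textit{ring}} of length $m\geq 2$ at a profile is a cyclic sequence $(x_1,\ldots,x_m)$ of distinct houses such that, for every $i$, some agent ranks $x_i$ first and $x_{i+1}$ second among $x_1,\ldots,x_m$. Here $x_{m+1}=x_1$. The $m$ agents involved are distinct because their first choices among these houses differ. For instance, the rankings $xyz$, $yzx$ and $zxy$ of the Condorcet paradox form a ring of length three.

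\begin{theorem}\label{thm:main}
Let $k\geq 2$ and $c(k)=\max\{4,k(k-1)\}$.
\begin{enumerate}[(i)]
\item At every profile, the following statements are equivalent.
\begin{enumerate}[(a)]
\item In every submarket, every $k$-efficient allocation is Pareto-efficient.
\item In every submarket of size at most $c(k)$, every $k$-efficient allocation is Pareto-efficient.
\item There is no ring of length $m$ with $k<m\leq c(k)$.
\end{enumerate}
\item Let $\mathcal P_A$ be minimally rich. Then $k$-efficiency and Pareto-efficiency coincide in the full market at every profile in $\mathcal P_A$ if and only if no profile in $\mathcal P_A$ has a ring of length $m$ with $k<m\leq c(k)$.
\end{enumerate}
\end{theorem}

Appendix \ref{app:main} contains the proof, which runs as follows. A shortest improving cycle has no shortcuts, so its houses form a ring. The task is then to shorten a ring of length $m>c(k)$ while keeping its length above $k$. Place its houses on a circle, so that each agent's second choice is one step ahead of her first. If some agent's third choice is $k$ or more steps behind her first, it closes a suitable ring at once. Otherwise, third choices lead backward around the circle in jumps of at most $k-1$ steps. One lap then takes at least $m/(k-1)>k$ jumps. Most of the work consists of turning such a lap into a ring without losing a house from this count.

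The ``if'' direction of part (ii) holds on every domain, by part (i). The other direction needs an assumption such as richness, as the next example shows.

\begin{example}\label{ex:rich}
Let $H=\{x_1,\ldots,x_{k+1},z\}$. Every agent has the same $k+1$ admissible preferences, the $i$th of which begins with $x_i,z,x_{i+1}$, where $x_{k+2}=x_1$. At some profile, $(x_1,\ldots,x_{k+1})$ is a ring.

Now take any profile and any $k$-efficient allocation of the full market. The holder of $z$ envies only the holder $b$ of her peak. Since these two cannot gain from a swap, $b$ prefers her own house to $z$, so $b$ holds her peak. Neither agent lies on an improving cycle, and only $k$ agents remain. The allocation is therefore Pareto-efficient. \hfill$\Diamond$
\end{example}

Theorem \ref{thm:main} also gives an efficient test.

\begin{corollary}\label{cor:test}
Let $\mathcal D^n$ be a minimally rich domain, given by a list of the preferences in $\mathcal D$. Consider the problem of deciding whether $k$-efficiency and Pareto-efficiency coincide in the full market at every profile in $\mathcal D^n$. For each fixed $k$, it is solvable in polynomial time. If $k$ is part of the input, it is coNP-complete.
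\end{corollary}

\begin{proof}
For fixed $k$, there are $O(n^{c(k)})$ sequences of at most $c(k)$ houses. One pass through $\mathcal D$ decides whether such a sequence is a ring at some profile. Theorem \ref{thm:main}(ii) gives the first assertion.

A profile and a $k$-efficient allocation with an improving cycle certify a negative answer, so the problem is in coNP. For hardness, we use the NP-completeness of the directed Hamiltonian cycle problem \citep{karp}. Take a loopless digraph on $H$, where we may assume that every node has an outgoing arc. For each arc $(x,y)$, put in $\mathcal D$ one preference that begins with $x,y$. The domain is minimally rich, and some profile has a ring of length $n$ exactly when the digraph is Hamiltonian. Apply Theorem \ref{thm:main}(ii) with $k=n-1$, noting that $c(n-1)\geq n$.
\end{proof}

\subsection{Tightness results}

Could smaller submarkets suffice in Theorem \ref{thm:main}? They cannot, even on minimally rich domains that are common to all agents.

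\begin{theorem}\label{thm:tight}
For every $k\geq 2$ and $n\geq c(k)$, there is a minimally rich domain $\mathcal D^n$ with the following properties.
\begin{enumerate}[(i)]
\item At every profile in $\mathcal D^n$, $k$-efficiency and Pareto-efficiency coincide in every submarket of size less than $c(k)$.
\item At some profile in $\mathcal D^n$, the full market has a $k$-efficient allocation that is not Pareto-efficient.
\end{enumerate}
\end{theorem}

The construction is in Appendix \ref{app:tight}. For $k\geq 3$, it places $k$ evenly spaced ``hubs'' on a circle of $k(k-1)$ houses, and every preference favors the hubs after its first two choices. A ring that misses some house of the circle must then consist of hubs only, or stay between two neighboring hubs.

We next determine the group size needed on specific domains. Let $\kappa(\mathcal P_A)$ be the least $k\geq 2$ for which $k$-efficiency and Pareto-efficiency coincide in the full market at every profile in $\mathcal P_A$.

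\begin{proposition}\label{prop:exact}
Let $T$ be a tree on $H$ with $L$ leaves.
\begin{enumerate}[(i)]
\item $\kappa(\mathbb{SP}(T)^n)=\kappa(\mathbb{SD}(T)^n)=L$.
\item Suppose $T$ is a path and $0\leq s<n$. If $\mathcal P_a=\mathbb{SP}(T)$ for $s$ agents and $\mathcal P_a=\mathbb{SD}(T)$ for the others, then $\kappa(\mathcal P_A)=\min\{s+2,n\}$.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app:exact}. The case $L=2$ of part (i) is Theorem 1 of \citet{mandal}, and the case $n=3$, $s=2$ of part (ii) corresponds to his Example 1. Part (ii) shows that one single-dipped agent among single-peaked ones can make a trade among all $n$ agents indispensable.

By Theorem \ref{thm:main}, a tree structure is needed only locally.

\begin{corollary}\label{cor:local}
Let $k\geq 2$. Suppose that, for every set $S$ of at most $c(k)$ houses, $P_A$ agrees on $S$ with a profile in $\mathbb{SP}(T_S)^n\cup\mathbb{SD}(T_S)^n$, where $T_S$ is a tree on $H$ with at most $k$ leaves. Then $k$-efficiency and Pareto-efficiency coincide at $P_A$ in every submarket.
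\end{corollary}

\begin{proof}
A ring of $P_A$ on such a set $S$ is also a ring of the profile that agrees with $P_A$ on $S$. By Claim \ref{cl:leaves} below, its length is at most $k$. Apply Theorem \ref{thm:main}(i).
\end{proof}

Both the tree and the choice between peaks and dips may change from one set $S$ to another.

\section{Concluding remarks}\label{sec:conclusion}

For $k\geq 3$, whether trade in groups of size $k$ guarantees Pareto-efficiency in all submarkets is decided on sets of $k(k-1)$ houses, and no smaller number works for all profiles. On minimally rich domains, the same condition decides the question for the full market. Whenever the condition holds, every $k$-efficient rule is Pareto-efficient, with no appeal to incentives or individual rationality.

Two limits should be noted. We have assumed strict preferences throughout. Also, if a domain is not minimally rich and only the full market matters, our condition is sufficient but, by Example \ref{ex:rich}, not necessary. We do not characterize that case.

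\begin{appendices}
\numberwithin{equation}{section}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

The first lemma connects rings with allocations. Its first part is the standard observation that a shortest cycle has no chords.

\begin{lemma}\label{lem:rings}
Fix a profile $P_A$.
\begin{enumerate}[(1)]
\item If a shortest improving cycle of an allocation of a submarket has length $m$, then there is a ring of length $m$.
\item If there is a ring of length $m$, then some submarket of size $m$ has an allocation whose only improving cycle has length $m$.
\item If there is a ring of length $m$ and $P_A$ belongs to a minimally rich domain, then at some profile in that domain the full market has an allocation whose only improving cycle has length $m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $(b_1,\ldots,b_m)$ be a shortest improving cycle of $\mu$, with indices read modulo $m$. If $b_i$ envied some $b_j$ other than $b_{i+1}$, then $(b_i,b_j,b_{j+1},\ldots,b_{i-1})$ would be a shorter improving cycle. So $b_i$ ranks $\mu(b_{i+1})$ first and $\mu(b_i)$ second among the houses of the cycle. Hence $(\mu(b_m),\ldots,\mu(b_1))$ is a ring.

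(2) Let agent $b_i$ rank $x_i$ first and $x_{i+1}$ second in the ring $(x_1,\ldots,x_m)$. Give $x_{i+1}$ to $b_i$. In this submarket, $b_i$ envies $b_{i-1}$ and nobody else.

(3) Extend the allocation in (2) arbitrarily to the full market. Replace the preference of each added agent by an admissible one whose peak is the house she receives. The added agents envy nobody, so they lie on no improving cycle.
\end{proof}

The second lemma is the core of the proof.

\begin{lemma}\label{lem:short}
Let $k\geq2$. If a profile has a ring of length $m>c(k)$, then it has a ring of length $\ell$ with $k<\ell<m$.
\end{lemma}

\begin{proof}
Suppose, to the contrary, that
\begin{equation}\label{eq:gap}
\text{every ring of length less than $m$ has length at most $k$.}
\end{equation}
We consider only the houses of the given ring, and label them $0,1,\ldots,m-1$ in ring order. Every integer stands for the house labeled by its residue modulo $m$. We are free to shift all labels by a constant.

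For each house $x$, choose an agent who ranks $x$ first and $x+1$ second, and let $Q_x$ be her ranking of these $m$ houses. Write the third choice of $Q_x$ as
\[
g(x)=x-\delta(x),\qquad\text{where } 1\leq \delta(x)\leq m-2 .
\]
Thus $\delta$ is an $m$-periodic function on the integers.

Given a set $S$ of houses, write $x\to y$ if some agent ranks $x$ first and $y$ second in $S$. For $x\in S$, we have three rules.
\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item If $x+1\in S$, then $x\to x+1$.
\item If $x+1\notin S$ and $g(x)\in S$, then $x\to g(x)$.
\item If $x-1\notin S$ and $g(x-1)\in S$, then $x\to g(x-1)$.
\end{enumerate}
The first two come from $Q_x$ and the third from $Q_{x-1}$. Whenever we check that a list is a ring, $S$ is the set of houses in that list.

By (R1) and (R2), the list $(g(x),g(x)+1,\ldots,x)$ is a ring of length $\delta(x)+1<m$. Hence \eqref{eq:gap} gives
\[
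r:=\max_x\delta(x)\leq k-1 .
\]

\begin{claim}\label{cl:r}
$r\geq 2$.
\end{claim}

\begin{proof}[Proof of Claim \ref{cl:r}]
Suppose $r=1$, so that $g(x)=x-1$ for all $x$. Since $m\geq5$, we can cut the circle into $\lceil m/3\rceil$ arcs of two or three houses each. Delete the first house of each arc, and let $S$ be the remaining set. No three consecutive houses are in $S$, and no two consecutive houses are outside it.

Let $x\in S$. If $x-1\in S$, then $x+1\notin S$, and (R2) gives $x\to x-1$. If $x-1\notin S$, then $x-2\in S$, and (R3) gives $x\to x-2$. So $S$, read backward around the circle, is a ring of length $\lfloor 2m/3\rfloor<m$. As $m>c(k)\geq 2k$, this length is at least $\lfloor(4k+2)/3\rfloor\geq k+1$. This contradicts \eqref{eq:gap}.
\end{proof}

It follows that $k\geq 3$ and
\begin{equation}\label{eq:m}
m\geq k(k-1)+1\geq 3r+1 .
\end{equation}
Let $M=\{x:\delta(x)=r\}$, which is a nonempty set of houses.

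\begin{claim}\label{cl:lap}
We have $r=k-1$ and $m=kr+1$. Moreover, for every $u\in M$, either $u-r\in M$, or $r=2$ and $u-4\in M$.
\end{claim}

\begin{proof}[Proof of Claim \ref{cl:lap}]
Shift the labels so that $u=0$. Then $g(0)=-r$. We build a ring that starts at the house $-r$ and travels backward once around the circle.

\medskip\noindent\textit{Step 1: The lap.} For an integer $y$, define a list $C(y)$ and an integer $F(y)$ by
\[
\begin{array}{lll}
C(y)=(y), & F(y)=g(y), & \text{if }\delta(y)\geq 2,\\[2pt]
C(y)=(y,y-1), & F(y)=g(y-2), & \text{if }\delta(y)=1.
\end{array}
\]
In the second case, $3\leq y-F(y)\leq r+2\leq 2r$. So in both cases
\begin{equation}\label{eq:cell}
F(y)\leq \min C(y)-2\qquad\text{and}\qquad y-F(y)\leq r\,|C(y)| .
\end{equation}
Put $y_1=m-r$ and $y_{j+1}=F(y_j)$. This sequence of integers is strictly decreasing, and $y_1\geq 5$ by \eqref{eq:m}. Let $t$ be the last index with $y_t\geq 2$.

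\medskip\noindent\textit{Step 2: Closing the lap.} Define a list $K$ and an integer $z$ according to the following exhaustive cases.
\begin{enumerate}[(I)]
\item If $\delta(y_t)\geq 2$ or $y_t\geq 4$, let $K=C(y_t)$ and $z=F(y_t)$.
\item If $\delta(y_t)=1$ and $y_t=2$, let $K=(2)$ and $z=1$.
\item If $\delta(y_t)=1$ and $y_t=3$, let $K=(3)$ and $z=g(2)$.
\end{enumerate}
In each case the entries of $K$ lie in $[2,y_t]$, and $z=g(x)$ for some integer $x\geq 2$. Hence $z\geq 2-r$. We also have $z\leq 1$, which in case (I) follows from the choice of $t$. Let
\[
E=(z,z+1,\ldots,0)\ \text{ if } z\leq 0,\qquad E=(1)\ \text{ if } z=1 .
\]
Let $\Gamma$ be the concatenation of $C(y_1),\ldots,C(y_{t-1}),K,E$, and let $\ell$ be its length.

\medskip\noindent\textit{Step 3: $\Gamma$ is a ring.} The entries of $\Gamma$ are distinct integers in $[2-r,m-r]$. This interval contains $m-1$ integers. So the entries represent distinct houses, $\ell<m$, and the house $y_1+1$ is absent from $\Gamma$. For $2\leq j\leq t$, the house $y_j+1$ is also absent, by the first inequality in \eqref{eq:cell}.

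Consider a block $C(y_j)$ of $\Gamma$, where $j<t$, or $j=t$ in case (I). If the block has one entry, (R2) gives $y_j\to F(y_j)$. If it has two entries, (R2) gives $y_j\to y_j-1$. In that event $y_j-2$ is absent. For $j<t$, this is because $y_{j+1}\leq y_j-3$. For $j=t$, it is because $y_t-2\geq 2$, while the entries of $E$ are at most $1$. Hence (R3) gives $y_j-1\to g(y_j-2)=F(y_j)$. In either event the block leads to $F(y_j)$, the next entry of $\Gamma$.

In case (II), the house $3$ is absent, and (R2) gives $2\to 1=z$. In case (III), the house $2$ is absent, and (R3) gives $3\to g(2)=z$.

It remains to pass through $E$. If $z\leq 0$, then (R1) leads from $z$ to $0$. The house $1$ is absent, so (R2) gives $0\to g(0)$. If $z=1$, then the house $0$ is absent, so (R3) gives $1\to g(0)$. Since $g(0)=-r$ is the house $y_1$, the list $\Gamma$ is a ring. By \eqref{eq:gap}, $\ell\leq k$.

\medskip\noindent\textit{Step 4: Counting.} We have
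\[
m=\sum_{j<t}\bigl(y_j-F(y_j)\bigr)+(y_t+r).
\]
In case (I), the second inequality in \eqref{eq:cell} and $z\leq 1$ give
\[
y_t+r=\bigl(y_t-F(y_t)\bigr)+(z+r)\leq r|K|+r|E|+1 .
\]
In cases (II) and (III), $y_t+r\leq r+3\leq 2r+1\leq r|K|+r|E|+1$. Applying \eqref{eq:cell} to the terms with $j<t$ and using \eqref{eq:m}, we obtain
\[
k(k-1)+1\leq m\leq r\ell+1\leq (k-1)k+1 .
\]
Thus $r=k-1$, $m=kr+1$, and every inequality used to bound $m$ by $r\ell+1$ is an equality.

One of these inequalities is $y_1-F(y_1)\leq r|C(y_1)|$. This is true even if $t=1$, since $y_1\geq5$ then puts us in case (I). If $|C(y_1)|=1$, equality means that $\delta(-r)=r$. If $|C(y_1)|=2$, it means that $2+\delta(-r-2)=2r$, which forces $r=2$ and $\delta(-4)=2$.
\end{proof}

\begin{claim}\label{cl:M}
After a shift of the labels, $M$ contains $1$, $r$, and $-jr$ for all $1\leq j\leq k-2$.
\end{claim}

\begin{proof}[Proof of Claim \ref{cl:M}]
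If $r\geq3$, Claim \ref{cl:lap} shows that $M$ is closed under subtracting $r$. Since $r$ is coprime to $m=kr+1$, the set $M$ contains every house.

Let $r=2$, so that $k=3$ and $m=7$. We need a house $v$ with $v+1,v+2,v-2\in M$. This is clear if $M$ contains every house, so assume, after a shift, that $0\notin M$. Repeatedly subtracting $2$ runs through all seven houses. By Claim \ref{cl:lap}, each member of $M$ in this sequence is followed by another within two steps. Hence, of any two houses that differ by $2$, at least one is in $M$. It follows that $2,5\in M$, and that $1\in M$ or $6\in M$. Take $v=0$ in the first case and $v=4$ in the second.
\end{proof}

With the labels of Claim \ref{cl:M}, consider the list
\[
\bigl(0,\;1,\;1-r,\;-2r,\;-3r,\;\ldots,\;-(k-1)r\bigr),
\]
which is $(0,1,-1,-4)$ when $k=3$. Its $k+1$ entries are distinct integers in $[r+1-m,1]$, because $-(k-1)r=r+1-m$. They therefore represent distinct houses, and the houses $2,\ldots,r$ are absent. Since $r\geq2$, the house $-r$ and the houses $1-jr$ with $2\leq j\leq k-2$ are absent as well. Consequently:
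\begin{itemize}
\item $0\to1$, by (R1);
\item $1\to g(1)=1-r$, by (R2);
\item $1-r\to g(-r)=-2r$, by (R3);
\item $-jr\to g(-jr)=-(j+1)r$ for $2\leq j\leq k-2$, by (R2);
\item the last entry is the house $r+1$, and $r+1\to g(r)=0$, by (R3).
\end{itemize}
The list is a ring of length $k+1<m$. This contradicts \eqref{eq:gap} and proves Lemma \ref{lem:short}.
\end{proof}

\noindent\textbf{Proof of part (i).} Statement (a) implies (b) trivially, and (b) implies (c) by Lemma \ref{lem:rings}(2). Suppose (a) fails. Then some allocation of a submarket has a shortest improving cycle of length greater than $k$. By Lemma \ref{lem:rings}(1), there is a ring of length greater than $k$. By Lemma \ref{lem:short}, the shortest such ring has length at most $c(k)$. So (c) fails.

\medskip
\noindent\textbf{Proof of part (ii).} The ``if'' direction follows from part (i), applied at each profile. Conversely, suppose some profile in $\mathcal P_A$ has a ring of length greater than $k$. Lemma \ref{lem:rings}(3) then provides a profile in $\mathcal P_A$ and an allocation of the full market that is $k$-efficient but not Pareto-efficient. \hfill$\square$

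\section{Proof of Theorem \ref{thm:tight}}\label{app:tight}

Put $m=c(k)$. We construct a minimally rich domain $\mathcal D^n$ such that some profile has a ring of length $m$, and no profile has a ring of length strictly between $k$ and $m$. Parts (i) and (ii) then follow from Lemma \ref{lem:rings}(1) and (3), respectively.

First let $n=m$, and identify $H$ with the integers modulo $m$. The set $\mathcal D$ will consist of preferences $Q_0,\ldots,Q_{m-1}$, where $Q_i$ begins with $i,i+1$. So the domain is minimally rich, and $(0,1,\ldots,m-1)$ is a ring at the profile that uses all these preferences.

For $k=2$, we have $m=4$, and we take $Q_i=(i,\,i+1,\,i-1,\,i+2)$. On $\{0,1,2\}$ these preferences induce the rankings $012$, $120$, $210$ and $021$. None puts $0$ second, so these three houses form no ring. Shifting labels covers the other triples.

For $k\geq 3$, put $r=k-1$, so that $m=kr$. Call the $k$ multiples of $r$ \textit{hubs}, and fix a ranking of the other houses. The preference $Q_i$ lists $i$, then $i+1$, then the remaining hubs in the order in which they occur in $i-1,i-2,\ldots$, and finally the remaining non-hubs according to the fixed ranking.

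\begin{claim}\label{cl:hubs}
For $k\geq3$, every ring whose set of houses $S$ is not all of $H$ has length at most $k$.
\end{claim}

\begin{proof}[Proof of Claim \ref{cl:hubs}]
Let $\sigma(x)$ denote the successor of $x$ in the ring. We distinguish two cases.

\medskip\noindent\textsc{Case 1}: $S$ contains at most one hub. Let $w$ be that hub if it exists, and otherwise the best house of $S$ in the fixed ranking. Every $Q_i$ ranks $w$ above all houses in $S\setminus\{i,i+1,w\}$. So if $Q_i$ ranks some $x\neq w$ first in $S$, then $x\in\{i,i+1\}$, and its second choice in $S$ is $x+1$ or $w$. Thus $\sigma(x)\in\{x+1,w\}$ for all $x\neq w$. The ring therefore consists of $w$ and a run of consecutive non-hubs. Such a run has at most $r-1$ houses, so $|S|\leq r<k$.

\medskip\noindent\textsc{Case 2}: $S$ contains at least two hubs. For $x\in S$, let $\lambda(x)$ be the first hub of $S$ in the sequence $x-1,x-2,\ldots$. The first two choices of $Q_i$ in $S$ are:
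\begin{itemize}
\item $i$ and $i+1$, if both belong to $S$;
\item $x$ and $\lambda(x)$, if $x$ is the only one of $i,i+1$ in $S$;
\item some hub $x$ and $\lambda(x)$, if neither $i$ nor $i+1$ is in $S$.
\end{itemize}
Hence $\sigma(x)\in\{x+1,\lambda(x)\}$ for all $x\in S$.

If $S$ contains only hubs, then $|S|\leq k$. Otherwise, the ring passes from some hub $u$ to a non-hub, which must be $u+1$. Follow the ring through $u,u+1,\ldots$ to the first integer $x>u$ with $\sigma(x)\neq x+1$. As $S\neq H$, we have $x\leq u+m-2$. Then $\sigma(x)=\lambda(x)$ is one of $u,\ldots,x-1$. Each of $u+1,\ldots,x-1$ already has a predecessor in the ring, so $\lambda(x)=u$. It follows that $S=\{u,\ldots,x\}$ and that no hub lies strictly between $u$ and $x$. Therefore $x\leq u+r$ and $|S|\leq r+1=k$.
\end{proof}

Now let $n>m$, and add houses $e_1,\ldots,e_{n-m}$. Append them, in this order, to the bottom of every $Q_i$. For each $j$, also add to $\mathcal D$ the preference that lists $e_j,e_{j-1},\ldots,e_1$, then the original houses in the order $Q_0$, and then $e_{j+1},\ldots,e_{n-m}$. The domain is minimally rich, and the rings on the original houses are unchanged.

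If a set $S$ contains new houses, every preference in $\mathcal D$ ranks the one with the largest index either first or last in $S$. Every house of a ring is ranked second in it by some agent. So a ring that contains a new house has length $2\leq k$, and the construction has the required properties. \hfill$\square$

\section{Proof of Proposition \ref{prop:exact}}\label{app:exact}

Say that $y$ \textit{separates} $x$ from $z$ if $x$ and $z$ lie in different components of $T-y$. In that event, for every node $v$, the node $y$ lies on the path from $v$ to $x$ or on the path from $v$ to $z$. Taking $v$ to be the peak or the dip, we see that a preference in $\mathbb{SP}(T)$ never ranks $y$ last among $x,y,z$, and a preference in $\mathbb{SD}(T)$ never ranks $y$ first among them.

\begin{claim}\label{cl:leaves}
At a profile in $\mathbb{SP}(T)^n\cup\mathbb{SD}(T)^n$, every ring has length at most $L$.
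\end{claim}

\begin{proof}[Proof of Claim \ref{cl:leaves}]
Let $S$ be the set of houses of a ring, and suppose some $y\in S$ separates two other members of $S$. In the single-dipped case, no agent ranks $y$ first in $S$, which is impossible in a ring.

In the single-peaked case, follow the ring from the successor of $y$ to its predecessor. This visits all of $S\setminus\{y\}$, so $y$ separates two consecutive houses $x,z$ of the ring. The agent who ranks $x$ first and $z$ second in $S$ ranks $y$ last among $x,y,z$. This is again impossible.

Hence every member of $S$ is a leaf of the smallest subtree containing $S$. That subtree is obtained from $T$ by deleting leaves one at a time, which never increases the number of leaves. So $|S|\leq L$.
\end{proof}

\noindent\textbf{Proof of part (i).} Claim \ref{cl:leaves} and Lemma \ref{lem:rings}(1) give $\kappa\leq L$ on both domains. For the reverse inequality, we exhibit an allocation of the full market whose only improving cycle has length $L$. Let $x_1,\ldots,x_L$ be the leaves, with indices read modulo $L$. Call the other nodes \textit{internal}.

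For each $i$, consider a preference that lists $x_i$, then the internal nodes by increasing distance from $x_i$, then $x_{i+1}$, and then the other leaves. It is single-peaked on $T$, and these $L$ preferences make $(x_1,\ldots,x_L)$ a ring. The domain $\mathbb{SP}(T)^n$ is minimally rich, since any ranking by increasing distance from a node is single-peaked. Lemma \ref{lem:rings}(3) gives the desired allocation.

For the single-dipped domain, fix an internal node $v$ and one ranking of the internal nodes by decreasing distance from $v$. Any ranking of the leaves, followed by this ranking of the internal nodes, is single-dipped on $T$. Give all agents preferences of this form. For each $i$, let one agent hold $x_{i+1}$ and have a preference that begins with $x_i,x_{i+1}$. The other agents hold the internal nodes. No holder of a leaf envies a holder of an internal node. The holders of internal nodes rank those nodes alike, so they form no improving cycle among themselves. The only improving cycle is thus the one through all $L$ leaves.

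\medskip
\noindent\textbf{Proof of part (ii).} Number the houses $1,\ldots,n$ along the path, and put $m=\min\{s+2,n\}$. The agents who form a ring have distinct first choices in it, and a single-dipped agent must rank its leftmost or rightmost house first. So at most two of these agents are single-dipped, and the ring has length at most $m$. By Lemma \ref{lem:rings}(1), $\kappa(\mathcal P_A)\leq m$.

For the reverse inequality, note that $s\leq m-1$. For $1\leq i\leq s$, give house $i$ to a single-peaked agent whose preference begins with $i+1,i$. Give house $m$ to a single-dipped agent with the preference $1,n,n-1,\ldots,2$. Give the other houses to the other single-dipped agents, each with the preference $n,n-1,\ldots,1$.

A holder of a house above $m$ envies only holders of higher houses, so she lies on no improving cycle. Among the houses $1,\ldots,m$, the holder of $i<m$ prefers only $i+1$ to her own house, and the holder of $m$ prefers only $1$. The only improving cycle therefore has length $m$, and $\kappa(\mathcal P_A)=m$. \hfill$\square$

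\end{appendices}

\begin{thebibliography}{99}

\bibitem[Abraham et al.(2004)]{abraham}
D.~J. Abraham, K.~Cechl\'arov\'a, D.~F. Manlove, and K.~Mehlhorn.
Pareto optimality in house allocation problems. In \textit{Proceedings of ISAAC}, 2004.

\bibitem[Ballester and Haeringer(2011)]{ballester}
M.~A. Ballester and G.~Haeringer.
A characterization of the single-peaked domain. \textit{Social Choice and Welfare}, 36:305--322, 2011.

\bibitem[Beynier et al.(2021)]{beynier}
A.~Beynier, N.~Maudet, S.~Rey, and P.~Shams.
Swap dynamics in single-peaked housing markets. \textit{Autonomous Agents and Multi-Agent Systems}, 35, 2021. arXiv:1906.10250.

\bibitem[Brandt and Wilczynski(2024)]{brandt}
F.~Brandt and A.~Wilczynski.
On the convergence of swap dynamics to Pareto-optimal matchings. \textit{Journal of Artificial Intelligence Research}, 80:1063--1098, 2024.

\bibitem[Damamme et al.(2015)]{damamme}
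A.~Damamme, A.~Beynier, Y.~Chevaleyre, and N.~Maudet.
The power of swap deals in distributed resource allocation. In \textit{Proceedings of AAMAS}, 2015.

\bibitem[Demange(1982)]{demange}
G.~Demange.
Single-peaked orders on a tree. \textit{Mathematical Social Sciences}, 3:389--396, 1982.

\bibitem[Demeulemeester and Klaus(2025)]{demeulemeester}
T.~Demeulemeester and B.~Klaus.
Pairwise efficiency and monotonicity imply Pareto efficiency in (probabilistic) object allocation. arXiv:2508.05340, 2025; revised 2026.

\bibitem[Ekici(2024)]{ekici}
\"O.~Ekici.
Pair-efficient reallocation of indivisible objects. \textit{Theoretical Economics}, 19:551--564, 2024.

\bibitem[Feldman(1973)]{feldman}
A.~M. Feldman.
Bilateral trading processes, pairwise optimality, and Pareto optimality. \textit{Review of Economic Studies}, 40:463--473, 1973.

\bibitem[Goel and Tamura(2025)]{goel}
S.~Goel and Y.~Tamura.
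TTC domains. arXiv:2501.15422, 2025; revised 2026.

\bibitem[Goldman and Starr(1982)]{goldman}
S.~M. Goldman and R.~M. Starr.
Pairwise, $t$-wise, and Pareto optimalities. \textit{Econometrica}, 50:593--606, 1982.

\bibitem[Karp(1972)]{karp}
R.~M. Karp.
Reducibility among combinatorial problems. In \textit{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem[Mandal(2025)]{mandal}
P.~Mandal.
Efficient reallocation of indivisible resources: Pair-efficiency versus Pareto-efficiency. arXiv preprint, June 2025.

\bibitem[Shapley and Scarf(1974)]{shapley}
L.~Shapley and H.~Scarf.
On cores and indivisibility. \textit{Journal of Mathematical Economics}, 1:23--37, 1974.

\bibitem[Tamura(2023)]{tamura}
Y.~Tamura.
Object reallocation problems with single-dipped preferences. \textit{Games and Economic Behavior}, 140:181--196, 2023.

\end{thebibliography}

\end{document}
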